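# Estimation of scale functions by support vector machines without moment assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional median absolute deviation (MAD) and the conditional interquantile range (IQR) need no moments, and they do not change when an arbitrary function of the input is added to the output. We ask whether the consistency of their support vector machine (SVM) estimators is equally indifferent to the location function. It is for Matérn kernels of every smoothness and in every dimension. If the input has a density and the quantiles involved are unique, then quantile, IQR-type and MAD-type SVMs converge almost surely at almost every point, with no further assumption on the distribution. They still converge in measure if $o(n)$ observations are replaced by arbitrary points. For the Gaussian kernel and every input density, all three estimators can diverge in a homoscedastic model with normal errors.

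## 1 Introduction

Let $(X,Y)$ have distribution $\mathrm P$ on $\mathbb R^d\times\mathbb R$, and let $D_n$ consist of the first $n$ members of an i.i.d. sequence $(X_i,Y_i)$ drawn from $\mathrm P$. For a convex loss $\psi$ and a reproducing kernel Hilbert space (RKHS) $H$, the SVM is the minimizer of
$$\frac1n\sum_{i=1}^n\psi\big(Y_i-f(X_i)\big)+\lambda\|f\|_H^2,\qquad f\in H. \tag{1}$$
With the pinball loss $\psi_\tau(r)=r(\tau-1_{\{r<0\}})$ it estimates the conditional $\tau$-quantile function $f^*_\tau$.

Hable and Christmann [7] built two estimators of scale from (1). The *IQR-type SVM* is the difference of two quantile SVMs. The *MAD-type SVM* is fitted to the absolute residuals of a median SVM. In comparing the two, they point out that a scale function may be simple although the quantile functions are complicated. The extreme case is
$$Y=m(X)+\xi, \tag{2}$$
where $\xi$ is standard normal and independent of $X$, and $m$ is merely measurable. Here MAD and IQR are constants that do not depend on $m$. *Do the two SVMs find these constants for every $m$?*

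The available consistency theorems do not decide this, because they pass through a risk. Under $\mathbb E|Y|<\infty$, quantile SVMs converge in measure [13, Thm. 9.7] and in $L_1$ [7, Thm. 3.2], and the MAD-type SVM is risk consistent up to a smoothing error [7, Thm. 2.2]. Shifted losses [4] admit heavy-tailed outputs. But if $f_\tau^*$ is not integrable, the minimal shifted risk can be $-\infty$, and then it no longer identifies $f^*_\tau$. The most general results known to us are due to Köhler [8]. They allow heavy-tailed errors and assume that $f_\tau^*$ is integrable, as does the recent work [10] on heavy-tailed inputs. This excludes even $m(x)=x$ with a Cauchy input.

We show that the answer depends on the kernel. It is positive for all Matérn kernels, far beyond the model (2), and negative for the Gaussian kernel. The positive result gives convergence at almost every point. This is classical for local averaging rules [5]. For quantile SVMs and merely measurable targets it appears to be new even when $Y$ is bounded.

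The difficulty is that an SVM is not a local average, and Matérn kernels in dimension $d\ge2$ obey no maximum principle. We have to show that arbitrarily large outputs on a small set disturb the fit only on a small set. That an absolute value term can force compact support in higher-order variational problems is known from [1, 2]. Our proof uses a stopping time and a Marcinkiewicz integral in the style of Calderón–Zygmund theory [12, Ch. I]. It also uses an energy estimate with a nonlocal tail, an idea familiar from [6].

Section 2 states the results, and Section 3 contains the proofs. Its core is Proposition 3.2, a deterministic statement that serves both stages of the MAD-type estimator.

## 2 Main results

The Matérn kernel with parameters $s>d/2$ and $a>0$ is
$$k(x,x')=(2\pi)^{-d}\int e^{i\langle\omega,x-x'\rangle}(a^2+|\omega|^2)^{-s}\,d\omega .$$
Its RKHS is the Sobolev space $H^s(\mathbb R^d)$. The value $s=(d+1)/2$ gives a multiple of the Laplace kernel.

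**Assumption 2.1.** The distribution $\mu$ of $X$ has a Lebesgue density $p$. For $j\in\{1,2\}$, $k_j$ is a Matérn kernel with parameters $s_j,a_j$, and the numbers $\lambda_{j,n}>0$ satisfy
$$\lambda_{j,n}\to0,\qquad \frac{n\,\lambda_{j,n}^{d/(2s_j)}}{\log n}\to\infty. \tag{3}$$

The density need not be continuous, bounded or bounded below, and its support is arbitrary. We write $\hat f^{(j)}_{\tau,n}$ for the SVM with loss $\psi_\tau$, kernel $k_j$ and parameter $\lambda_{j,n}$.

**Definition 2.2.** Estimators $S_n$ are *pointwise and robustly consistent* for a function $S^*$ if the following two statements hold with probability one.

(a) $S_n(D_n)(x)\to S^*(x)$ for $\mu$-almost every $x$.

(b) For every $\eta>0$,
$$\lim_{\pi\downarrow0}\ \limsup_{n\to\infty}\ \sup_{D'}\ \mu\big(|S_n(D')-S^*|>\eta\big)=0,$$
where $D'$ ranges over all samples obtained from $D_n$ by replacing at most $\pi n$ observations by arbitrary points of $\mathbb R^d\times\mathbb R$.

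### 2.1 MAD-type estimation

For $\varepsilon>0$ let $\psi^\varepsilon(r)=\varepsilon\log\cosh(r/(2\varepsilon))$, which is the smoothed pinball loss of [7]. Put $\psi^0=\psi_{1/2}$. Let $\tilde g_n$ be the SVM with loss $\psi^\varepsilon$, kernel $k_2$ and parameter $\lambda_{2,n}$ for the data
$$\big(X_i,\ |Y_i-\hat f^{(1)}_{1/2,n}(X_i)|\big),\qquad i=1,\dots,n.$$
The MAD-type SVM is $\hat g_n=\max\{\tilde g_n,0\}$. With $R=|Y-f^*_{1/2}(X)|$, its target is
$$g^*_\varepsilon(x)=\arg\min_{t\in\mathbb R}\ \mathbb E\big[\psi^\varepsilon(R-t)-\psi^\varepsilon(R)\,\big|\,X=x\big]\ \ge 0 .$$
For $\varepsilon>0$ this minimizer always exists and is unique. For $\varepsilon=0$ it is the MAD function.

**Theorem 2.3.** *Let Assumption 2.1 hold, let $\varepsilon\ge0$, and let the conditional median be almost surely unique. If $\varepsilon=0$, let the conditional MAD be almost surely unique as well. Then $\hat g_n$ is pointwise and robustly consistent for $g^*_\varepsilon$.*

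**Remarks.** (i) No moment of $Y$, of the location function or of the scale function is assumed.

(ii) Since $0\le\psi^0-\psi^\varepsilon\le\varepsilon\log2$, the value $g^*_\varepsilon(x)$ minimizes the conditional pinball risk of $R$ up to $\varepsilon\log 2$. This is the pointwise form of the accuracy in [7, Thm. 2.2].

(iii) Condition (3) is weaker than the condition $n\lambda_{1,n}^2\lambda_{2,n}^2\to\infty$ of [7]. It admits the customary choice $\lambda_{j,n}=n^{-2s_j/(2s_j+d)}$. It asks that a ball whose radius is the effective bandwidth $\lambda^{1/(2s)}$ (cf. [11]) contain many observations. On the other hand, [7] covers general kernels and input spaces.

### 2.2 IQR-type estimation

For $0<\tau_1<\tau_2<1$ the IQR-type SVM is $\hat q_n=\hat f^{(2)}_{\tau_2,n}-\hat f^{(1)}_{\tau_1,n}$.

**Theorem 2.4.** *Let Assumption 2.1 hold, let $\tau\in(0,1)$, and let the conditional $\tau$-quantile be almost surely unique. Then $\hat f^{(j)}_{\tau,n}$ is pointwise and robustly consistent for $f_\tau^*$. In particular, $\hat q_n$ is pointwise and robustly consistent for $f^*_{\tau_2}-f^*_{\tau_1}$ if both quantiles are almost surely unique.*

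Both parts of Definition 2.2 pass to finite linear combinations. Hence the asymmetry estimators of [7] are covered too.

**Example 2.5.** Let $Y=m(X)+\sigma(X)\xi$ with arbitrary measurable $m$ and $\sigma\ge0$, where $\xi$ is independent of $X$ and has a positive density. Then, almost surely, $\hat q_n(x)$ converges to $\sigma(x)$ times the interquantile range of $\xi$ for almost every $x$. The volatility $\sigma(X)$ may have arbitrarily heavy tails.

### 2.3 Comparison of Matérn and Gaussian kernels

The role of the kernel is not an artifact of the proof.

**Theorem 2.6.** *Let $\mu$ be any distribution with a Lebesgue density, and let $k_j(x,x')=\exp(-\gamma_j|x-x'|^2)$ with $\gamma_j>0$. Assume $\lambda_{1,n},\lambda_{2,n}\to0$ and $n\lambda_{2,n}^2\to\infty$. Fix $\tau_1<\tau_2$ and $\varepsilon\ge0$. Then there are a measurable function $m$, a constant $c>0$ and sample sizes $n_l\to\infty$ such that in the model (2), with probability tending to one as $l\to\infty$,*
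$$\mu\big(|\hat f^{(1)}_{1/2,n_l}|>l\big)\ge1-1/l,\qquad \mu(\hat q_{n_l}>l)\ge c,\qquad \mu(\hat g_{n_l}>l)\ge c .$$

Take for instance $X$ uniform on $[0,1]$ and $\lambda_{j,n}=n^{-1/5}$. Every Matérn kernel recovers the constant scale in (2) for every $m$, and the Gaussian kernel does not.

Shifting the loss does not change the empirical SVM. So consistency statements for the shifted pinball loss, such as those in [4], need some proviso, for example a finite minimal risk, when they are applied to the Gaussian kernel.

We make no claim about singular input distributions, or about the necessity of the logarithm in (3).

## 3 Proofs

All losses above are convex, nonnegative and 1-Lipschitz, and they vanish at $0$. The optimality condition for (1) is
$$2\lambda\langle f,w\rangle_H=\int w\,d\nu\quad(w\in H),\qquad \nu=\frac1n\sum_i h_i\delta_{X_i},\quad h_i\in\partial\psi\big(Y_i-f(X_i)\big). \tag{4}$$
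We write $|E|$ for Lebesgue measure and $B_t=B(0,t)$. Unless stated otherwise, constants $C,C_0,C_1,\dots$ depend only on $d$ and $s$.

### 3.1 A local energy estimate

For $0<r\le1$ put
$$m_r(\omega)=(r^2+|\omega|^2)^s,\qquad \langle U,V\rangle_r=(2\pi)^{-d}\int m_r\,\hat U\,\overline{\hat V}\,d\omega .$$
Let $\|\cdot\|_t$ be the norm of $H^t(\mathbb R^d)$, normalized so that $\|U\|_s^2=\langle U,U\rangle_1$. By Sobolev's embedding, $\|U\|_\infty\le C_0\|U\|_s$, and $U$ is Hölder continuous with some exponent $\alpha>0$ and constant $C\|U\|_s$.

Fix $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. Put $\chi_t=\chi(\cdot/t)$ and
$$\operatorname{Tail}(U)=\int_{|z|>2}|U(z)|\,|z|^{-d-2s}\,dz .$$

**Lemma 3.1.** *For every $T\ge1$ there are $C_T<\infty$ and $\delta\in(0,1)$, depending only on $T,d,s$, with the following property. Let $0<r\le1$, and let $U\in H^s$ satisfy $\|\chi_{64}U\|_s\le T$ and $\operatorname{Tail}(U)\le T$. Then*

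(i) $|\langle U,\chi_{16}U\rangle_r|\le C_T$;

(ii) *if $|U|\le\delta$ on $B_4$ and $\langle U,\chi^2U\rangle_r\le\delta$, then $\|\chi U\|_s<1$.*

*Proof.* If $V,W\in H^s$ have supports at positive distance, then
$$|\langle V,W\rangle_r|\le C\iint|V(x)|\,|W(z)|\,|x-z|^{-d-2s}\,dx\,dz. \tag{5}$$
Indeed, for integer $s$ the left side vanishes. Otherwise insert $v=r^2+|\omega|^2$ into
$$v^s=\frac1{\Gamma(-s)}\int_0^\infty\Big(e^{-tv}-\sum_{j<s}\frac{(-tv)^j}{j!}\Big)t^{-1-s}\,dt .$$
The polynomial terms are differential operators and contribute nothing. The remaining kernel is bounded by a constant times
$$\int_0^\infty t^{-d/2-1-s}e^{-|x-z|^2/(4t)}\,dt=C|x-z|^{-d-2s}.$$

For (i), write $U=\chi_{64}U+(1-\chi_{64})U$. Apply the Cauchy–Schwarz inequality to the first term and (5) to the second.

For (ii), let $W=\chi_4U$, and let $C_T'$ denote constants depending on $T,d,s$. Then $\|W\|_s\le C_T'$, $\|W\|_0\le C\delta$ and $\chi W=\chi U$. By (5),
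$$|\langle U-W,\chi^2U\rangle_r|\le C_T'\delta.$$
Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. Since $s>1/2$, we have, uniformly in $r$,
$$|m_r(\omega)-m_r(\omega')|\le C\langle\omega-\omega'\rangle^{s+1/2}\langle\omega\rangle^{s-1/2}\langle\omega'\rangle^{s-1/2}.$$
The commutator of $m_r$ with multiplication by $\chi$ has Fourier kernel proportional to $(m_r(\omega)-m_r(\omega'))\hat\chi(\omega-\omega')$. Young's inequality and interpolation therefore give
$$|\langle W,\chi^2W\rangle_r-\langle\chi W,\chi W\rangle_r|\le C\|W\|_{s-1/2}^2\le C\|W\|_0^{1/s}\|W\|_s^{2-1/s}\le C_T'\delta^{1/s}.$$
Finally $m_1\le2^s(1+m_r)$. Hence $\|\chi U\|_s^2\le C_T'(\delta+\delta^{1/s})$, which is less than $1$ for small $\delta$. ∎

### 3.2 A deterministic convergence result

Let $n$ run through an infinite set $\mathcal N\subset\mathbb N$. Let $\mathcal Q_n$ be a partition of $\mathbb R^d$ into half-open cubes of side $\rho_n\to0$, called *cells*.

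We say that $e_n\to0$ *cellwise* on a compact set $G$ if for all $\eta,\gamma>0$ there is a Borel set $\Omega$ in the $1$-neighbourhood of $G$ such that $|\Omega|\le\gamma$ and, for all large $n$,
$$|e_n|\le\eta\ \text{ on }Q\cap G\qquad\text{for every cell }Q\in\mathcal Q_n\text{ with }Q\not\subset\Omega .$$
This implies convergence almost everywhere on $G$. It will also control $e_n$ at the sample points.

**Proposition 3.2.** *Let $H$ be the RKHS of a Matérn kernel, let $G$ be compact, and let $g^*$ be continuous on $G$. Let $\lambda_n\to0$ and $\rho_n=o(\lambda_n^{1/(2s)})$. Suppose that $f_n\in H$ and finite signed measures $\nu_n$ satisfy*
$$2\lambda_n\langle f_n,w\rangle_H=\int w\,d\nu_n\quad(w\in H),\qquad \lambda_n\|f_n\|_H\to0 .$$
*Suppose also that there are $A\ge1$ and numbers $c(t)>0$ with the following property. For all $t,\gamma>0$ there are an open set $O\supset G$ and a measure $\beta$ of total mass at most $\gamma$ such that, for all large $n$, all cells $Q\subset O$ and both signs,*
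$$|\nu_n|(Q)\le A|Q|+\beta(Q), \tag{6}$$
$$\pm\nu_n(Q)\le-c(t)|Q|+\beta(Q)\qquad\text{whenever }\pm(f_n-g^*)\ge t\text{ on }Q\cap G. \tag{7}$$
*Then $f_n-g^*\to0$ cellwise on $G$.*

*Proof.* After rescaling the inputs and $\lambda_n$ we may assume $a=1$. Fix $\eta>0$. The parameters are chosen in the following order:

- $T$, fixed in Part 2, depends only on $d$ and $s$. Lemma 3.1 then gives $C_T$ and $\delta$.
- $\theta\in(0,1)$ and then $\kappa\in(0,\delta/4)$ are fixed in Part 3.
- $\gamma>0$ is arbitrary.
- The integer $N$ is chosen last and is large.

Choose $g_0\in C_c^\infty$ with $|g_0-g^*|\le\kappa\eta/2$ on $G$. Put
$$u_n=2\lambda_n(f_n-g_0),\qquad \ell_n=(2\lambda_n\eta/\theta)^{1/(2s)}.$$
Then $\|u_n\|_s\to0$ and $\rho_n/\ell_n\to0$.

Apply the hypothesis twice and add the two measures. This gives $\beta$ of mass at most $\gamma$ and $O$ such that (6) and (7) hold for both $t=\delta\eta/4$ and $t=\kappa\eta/2$. We shrink $O$ to the open $b$-neighbourhood of $G$, where $b\le1$ is so small that $|O\setminus G|\le\gamma$.

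**Part 1: Active balls.** Call a triple $(n,y,r)$ *active* if $n\ge N$, $\ell_n\le r\le1$, and
$$\|\chi\,u_n(y+r\,\cdot)\|_s\ge\theta r^{2s}.$$
The left side is at most $Cr^{-d/2}\|u_n\|_s$. So for large $N$ all active radii satisfy $64r\le b$. Define
$$\Lambda(x)=\sup_{(n,y,r)\text{ active}}\big(r-|x-y|\big)^+,\qquad \Omega=\{\Lambda>0\},$$
with $\sup\emptyset=0$. The function $\Lambda$ is 1-Lipschitz and at most $b/64$.

A triple $(n,x,r)$ with $r>\Lambda(x)$ is not active. Taking $r=\max\{\ell_n,2\Lambda(x)\}$, we get
$$|u_n(x)|\le C_0\,\theta\max\{\ell_n,2\Lambda(x)\}^{2s}\qquad(x\in\mathbb R^d,\ n\ge N). \tag{8}$$

Call an active triple *maximal* if $\Lambda(y)<2r$. The balls $B(y,r)$ of the maximal triples cover $\Omega$. Indeed, for $x\in\Omega$ take an active triple with $r-|x-y|>\Lambda(x)/2$. Then $\Lambda(y)\le\Lambda(x)+|x-y|<2r$.

For a maximal triple put
$$U(z)=\frac{u_n(y+rz)}{\theta r^{2s}}.$$
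Since $(n,y,64r)$ is not active,
$$\|\chi U\|_s\ge1,\qquad \|\chi_{64}U\|_s\le C_1. \tag{9}$$
Moreover,
$$(f_n-g_0)(y+rz)=\eta\,(r/\ell_n)^{2s}\,U(z),\qquad r/\ell_n\ge1. \tag{10}$$

**Part 2: The tails are bounded on average.** Apply Vitali's covering lemma to the maximal triples whose ball meets $G$. It gives countably many such triples $(n_i,y_i,r_i)$ for which the balls $B(y_i,20r_i)$ are disjoint and the balls $B(y_i,100r_i)$ cover $\Omega\cap G$. Let $U_i$ be the corresponding functions. Put $B^i=B(y_i,r_i)$ and $V=\sum_i|B^i|<\infty$. Then
$$|\Omega\cap O|\le100^dV+\gamma. \tag{11}$$

By a change of variables and (8),
$$\operatorname{Tail}(U_i)\le C\int_{|x-y_i|>2r_i}\frac{\ell_{n_i}^{2s}+\Lambda(x)^{2s}}{|x-y_i|^{d+2s}}\,dx\le C+C\int_{O\setminus B(y_i,2r_i)}\frac{\Lambda(x)^{2s}}{|x-y_i|^{d+2s}}\,dx .$$
Here we used that $\ell_{n_i}\le r_i$, and that $\Lambda(x)\le b$ and $|x-y_i|\ge b/2$ for $x\notin O$.

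Let $|x-y_i|\ge2r_i$ and $x'\in B^i$. Then $|x-x'|$ lies between $\frac12|x-y_i|$ and $\frac32|x-y_i|$. By maximality,
$$\Lambda(x)\le2r_i+|x-y_i|\le4|x-x'|.$$
The balls $B^i$ are disjoint, so Fubini's theorem yields
$$\sum_i|B^i|\operatorname{Tail}(U_i)\le CV+C\int_{\Omega\cap O}\Lambda(x)^{2s}\int_{|x'-x|\ge\Lambda(x)/4}\frac{dx'}{|x-x'|^{d+2s}}\,dx\le CV+C|\Omega\cap O|.$$
Together with (11), this gives
$$\sum_i|B^i|\operatorname{Tail}(U_i)\le C_2(V+\gamma). \tag{12}$$
The constants $C_1$ and $C_2$ depend only on $d$ and $s$. We now fix $T=\max\{1,C_1,2C_2\}$.

**Part 3: Every selected ball has a large tail or large $\beta$-mass.** We claim that, for every $i$,
$$\operatorname{Tail}(U_i)>T\qquad\text{or}\qquad\beta\big(B(y_i,20r_i)\big)>\kappa r_i^d. \tag{13}$$
Suppose that both fail, and drop the index $i$. By (9), $U$ is bounded and Hölder continuous on $B_{32}$, with constants depending only on $d$ and $s$. Below, $o(1)$ refers to $N\to\infty$ and is uniform over the triples. We regard $U$ and the cutoffs as functions of $x=y+rz$ when speaking of cells.

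Let $\varphi\in\{\chi^2,\chi_{16}\}$ and $w(x)=(\varphi U)((x-y)/r)$. By scaling,
$$\theta r^d\langle U,\varphi U\rangle_r=\langle u_n,w\rangle_H=\int w\,d\nu_n-2\lambda_n\int w\,(1-\Delta)^sg_0\,dx .$$
The last term is $o(1)r^d$, because $(1-\Delta)^sg_0$ is bounded.

The cells that meet the support of $w$ lie in $B(y,20r)\subset O$. By (6), their total $|\nu_n|$-mass is at most $CAr^d$. On each of them the oscillations of $U$ and $w$ are at most $C(\rho_n/\ell_n)^\alpha=o(1)$. Hence, with $x_Q$ the centre of $Q$,
$$\int w\,d\nu_n=\sum_Qw(x_Q)\,\nu_n(Q)+o(1)r^d .$$
We bound the summands as follows.

- If $|U|\le2\kappa$ at $x_Q$, the summand is at most $2\kappa|\nu_n|(Q)$.
- Otherwise $U$ has a constant sign $\pm$ on $Q$, and $|U|\ge\kappa$ there. By (10), $\pm(f_n-g^*)\ge\kappa\eta/2$ on $Q\cap G$. By (7), the summand is at most $C\beta(Q)$.
- Suppose in addition that $\varphi=1$ and $|U|\ge\delta/2$ on $Q$. Then $\pm(f_n-g^*)\ge\delta\eta/4$ on $Q\cap G$. The summand is at most $-\frac12\bar c\,\delta|Q|+C\beta(Q)$, where $\bar c=c(\delta\eta/4)$.

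Let $E_\varphi$ be the union of the cells in the last item. Summing, we obtain
$$\theta\langle U,\varphi U\rangle_r\le C_3A\kappa+o(1)-\tfrac12\bar c\,\delta\,r^{-d}|E_\varphi|. \tag{14}$$
If $|U|>\delta$ somewhere in $B_4$, Hölder continuity gives $|E_{\chi_{16}}|\ge c_1r^d$ for large $N$. Here $c_1>0$ depends only on $d$ and $s$.

Now choose $\theta$ with $(C_T+1)\theta<\frac12\bar c\,\delta c_1$. Next choose $\kappa<\delta/4$ with $C_3A\kappa\le\theta\delta/2$. Take $N$ so large that the $o(1)$ in (14) is at most $\theta\delta/2$.

If $|U|>\delta$ somewhere in $B_4$, then (14) with $\varphi=\chi_{16}$ gives $\langle U,\chi_{16}U\rangle_r<-C_T$. This contradicts Lemma 3.1(i). Hence $|U|\le\delta$ on $B_4$. With $\varphi=\chi^2$, (14) gives $\langle U,\chi^2U\rangle_r\le\delta$. So $\|\chi U\|_s<1$ by Lemma 3.1(ii), which contradicts (9). This proves (13).

**Part 4: Conclusion.** By (12), the balls $B^i$ with a large tail have total volume at most $(V+\gamma)/2$. By (13) and disjointness, the others have total volume at most $|B_1|\gamma/\kappa$. Thus $V\le C\gamma/\kappa$, and (11) gives
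$$|\Omega\cap O|\le C\gamma/\kappa .$$
Since $\kappa$ was chosen before $\gamma$, this can be made arbitrarily small.

Let $n\ge N$, and let $Q$ be a cell that meets $G$ and is not contained in $\Omega\cap O$. For large $N$ we have $Q\subset O$, so $\Lambda$ vanishes at some point of $Q$. Hence $2\Lambda\le2\sqrt d\,\rho_n\le\ell_n$ on $Q$. By (8), $|f_n-g_0|\le C_0\eta$ on $Q$. Therefore $|f_n-g^*|\le(C_0+1)\eta$ on $Q\cap G$. ∎

### 3.3 Proof of Theorems 2.3 and 2.4

By (3) we can choose $\rho_n$ with
$$\rho_n=o\big(\lambda_{j,n}^{1/(2s_j)}\big)\quad(j=1,2),\qquad n\rho_n^d/\log n\to\infty .$$
Let $\bar\mu$ be the sum of $\mu$ and Lebesgue measure, and let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$.

We treat finitely many pairs $(\psi,R)$ of a loss and a response at once. These are $(\psi_\tau,Y)$ for the levels in question and, for Theorem 2.3, $(\psi^\varepsilon,|Y-f^*_{1/2}(X)|)$. For each pair, let $g^*(x)$ be the unique minimizer of $t\mapsto\mathbb E[\psi(R-t)-\psi(R)\mid X=x]$.

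**Part 1: Compact sets and an event of probability one.** Let $\psi'_\pm$ be the one-sided derivatives. For $t>0$ put
$$z_t^+=\psi'_+\big(R-g^*(X)-t\big),\qquad z_t^-=-\psi'_-\big(R-g^*(X)+t\big).$$
By convexity and uniqueness, $\mathbb E[z_t^\pm\mid X=x]<0$ for $\mu$-almost every $x$.

Lusin's theorem gives compact sets $G_l$ with $\mu(G_l)\ge1-1/l$ and the following properties. On $G_l$, the density $p$ is continuous and positive, and all targets $g^*$ are continuous. For every $t\in\{1,1/2,1/3,\dots\}$, the functions $\mathbb E[z^\pm_t\mid X=\cdot\,]$ are continuous and negative on $G_l$. Let $z^\pm_{t,l}$ equal $z^\pm_t$ if $X\in G_l$, and $1$ otherwise.

For a function $z$ of $(X,Y)$ with $|z|\le1$ and for $0<\zeta\le1$, Bernstein's inequality gives
$$\Pr\Big(\Big|\frac1n\sum_iz(X_i,Y_i)1_Q(X_i)-\mathbb E\,z1_Q(X)\Big|>\zeta\bar\mu(Q)\Big)\le2\exp\big(-\zeta^2n\rho_n^d/4\big).$$
A bounded set meets $O(n)$ cells. By the Borel–Cantelli lemma, almost surely,
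$$\frac1n\sum_iz(X_i,Y_i)1_Q(X_i)=\mathbb E\,z1_Q(X)+o(1)\,\bar\mu(Q) \tag{15}$$
uniformly over the cells in any bounded set.

We fix an outcome for which (15) holds for $z=1$ and for the countably many $z^\pm_{t,l}$. We also require the strong law of large numbers for the events $\{X\notin G_l\}$ and $\{|R|>M\}$, $M\in\mathbb N$. The rest of the proof is deterministic.

**Part 2: One SVM with perturbed responses.** Let $\mathcal N\subset\mathbb N$ be infinite, and let $I_n\subset\{1,\dots,n\}$ satisfy $\sum_{n\in\mathcal N}|I_n|/n<\infty$, where $|I_n|$ is the cardinality. Let $e_n\to0$ cellwise on every $G_l$. Consider data $(\tilde X_i,\tilde R_i)_{i\le n}$, which may depend on $n$, such that
$$\tilde X_i=X_i,\qquad|\tilde R_i-R_i|\le|e_n(X_i)|\qquad(i\notin I_n).$$
Let $f_n$ be the SVM for these data with loss $\psi$, kernel $k=k_j$ and parameter $\lambda_n=\lambda_{j,n}$. We show that $f_n-g^*\to0$ cellwise on every $G_l$ by checking the hypotheses of Proposition 3.2. The measure $\nu_n$ is given by (4).

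*The norm condition.* Let $\pi_n(M)$ be the fraction of indices with $|\tilde R_i|>M+1$. Let $\Omega'$ be an exceptional set for $e_n$ on $G_l$ with $\eta=1$. By (15), $\mu_n(Q)\le2\bar\mu(Q)$ for large $n$ and all cells $Q\subset\Omega'$. Therefore
$$\limsup_n\pi_n(M)\le\mathrm P(|R|>M)+1/l+2\bar\mu(\Omega').$$
Since $\bar\mu$ is absolutely continuous, the right side can be made arbitrarily small. Comparing $f_n$ with $0$ in (1) gives
$$\lambda_n\|f_n\|_H^2\le M+1+\pi_n(M)\,k(0,0)^{1/2}\|f_n\|_H .$$
Hence
$$\lambda_n\|f_n\|_H\le\sqrt{\lambda_n(M+1)}+\pi_n(M)\,k(0,0)^{1/2},$$
and it follows that $\lambda_n\|f_n\|_H\to0$.

*Conditions (6) and (7).* Let $G=G_l$, and choose $A_0\ge1$ with $1/A_0\le p\le A_0$ on $G$. Given $t>0$, choose $t'\in\{1,1/2,\dots\}$ with $t'\le t/2$. Choose $c_0\in(0,1]$ with $\mathbb E[z^\pm_{t'}\mid X=x]\le-c_0$ on $G$.

Let $O\supset G$ be bounded and open, and let $\Omega'$ be an exceptional set for $e_n$ on $G$ with $\eta=t/2$. Put
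$$\sigma_n=\frac1n\sum_{i\in I_n}\big(\delta_{X_i}+\delta_{\tilde X_i}\big),\qquad \beta=3\bar\mu|_{(O\setminus G)\cup\Omega'}+\sum_{n\in\mathcal N,\ n\ge N}\sigma_n .$$
The mass of $\beta$ can be made arbitrarily small by the choice of $O$, $\Omega'$ and $N$. For large $n$ and every cell $Q\subset O$, (15) gives
$$|\nu_n|(Q)\le2\bar\mu(Q)+\sigma_n(Q)\le2(1+A_0)|Q|+\beta(Q).$$
This is (6). If $Q\subset\Omega'$, the first inequality also gives $|\nu_n|(Q)\le-|Q|+\beta(Q)$, which implies (7) for any $c(t)\le1$.

Now let $Q\not\subset\Omega'$ and $f_n-g^*\ge t$ on $Q\cap G$. For $i\notin I_n$ with $X_i\in Q\cap G$ we have
$$\tilde R_i-f_n(X_i)\le R_i-g^*(X_i)-t'.$$
Subgradients are monotone and at most $1$. So $h_i\le z^+_{t',l}(X_i,Y_i)$ for all $i\notin I_n$ with $X_i\in Q$. By (15), for large $n$,
$$\nu_n(Q)\le-c_0\,\mu(Q\cap G)+\mu(Q\setminus G)+o(1)\bar\mu(Q)+\sigma_n(Q)\le-\frac{c_0}{2A_0}|Q|+\beta(Q).$$
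The other sign is treated in the same way with $z^-_{t',l}$. This proves (7) with $c(t)=c_0/(2A_0)$, which does not depend on the mass of $\beta$.

**Part 3: The estimators.** For $n\in\mathcal N$, let the observations with indices in $I_n$ be replaced arbitrarily. Part 2 with $e_n=0$ shows that each quantile SVM converges cellwise on every $G_l$.

Apply Part 2 again to the absolute residuals, now with $e_n=\hat f^{(1)}_{1/2,n}-f^*_{1/2}$. It shows that $\tilde g_n-g^*_\varepsilon\to0$ cellwise on every $G_l$. The same holds for $\hat g_n$, because $g_\varepsilon^*\ge0$. So all the estimators converge $\mu$-almost everywhere along $\mathcal N$.

The choice $\mathcal N=\mathbb N$ and $I_n=\emptyset$ gives part (a) of Definition 2.2.

Suppose that part (b) fails. Then there are $\eta,\gamma>0$, sample sizes $n_1<n_2<\cdots$, and replacements of at most $2^{-i}n_i$ observations, for which the error exceeds $\eta$ on a set of $\mu$-measure at least $\gamma$. This contradicts almost everywhere convergence along $\mathcal N=\{n_1,n_2,\dots\}$. ∎

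### 3.4 Proof of Theorem 2.6

The RKHS $H$ of a Gaussian kernel consists of real analytic functions and is dense in $L_1(\mu)$ [13, Sect. 4.4 and Thm. 4.63]. It satisfies $\|u\|_\infty\le\|u\|_H$.

We also use the standard consequence of symmetrization and contraction [9, Thm. 4.12]. If $\vartheta(x,\cdot)$ is 1-Lipschitz and $\vartheta(x,0)=0$, then
$$\mathbb E\sup_{\|u\|_H\le K}\Big|\int\vartheta(x,u(x))\,d(\mu_n-\mu)(x)\Big|\le4K/\sqrt n. \tag{16}$$

**Part 1: One region of large outputs.** Let $m_0$ be bounded and measurable, and let $0<\mu(B)\le1/2$. At sample size $n$, consider the model (2) with $m=m_0$ off $B$ and
$$m=n+1/\lambda_{1,n}+1/\lambda_{2,n}\quad\text{on }B.$$

Fix $\tau$ and $j$. Put $\lambda=\lambda_{j,n}$ and $u_n=2\lambda\hat f^{(j)}_{\tau,n}$. By (4), $\|u_n\|_H\le1$. Moreover, $u_n$ minimizes
$$\frac1n\sum_i\big[\psi_\tau(2\lambda Y_i-u(X_i))-\psi_\tau(2\lambda Y_i)\big]+\tfrac12\|u\|_H^2 .$$
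With probability tending to one, $\max_i|\xi_i|\le n/2$. For $\|u\|_H\le1$, the bracket then equals $-\tau u(X_i)$ if $X_i\in B$. If $X_i\notin B$, it differs from $\psi_\tau(-u(X_i))$ by at most $4\lambda|Y_i|$. By (16), the objective converges in probability, uniformly on the unit ball, to
$$J(u)=\int_{B^c}\psi_\tau(-u)\,d\mu-\tau\int_Bu\,d\mu+\tfrac12\|u\|_H^2 .$$

Let $u_\tau$ be the minimizer of $J$ over $H$. From $J(u_\tau)\le0$ we get $\|u_\tau\|_H\le2\mu(B)\le1$. Strong convexity then gives $u_n\to u_\tau$ in $H$, in probability.

Choose $w\in H$ with $\|w-1_B\|_{L_1(\mu)}<\tau\mu(B)$. Then $J(tw)<0$ for small $t>0$, so $u_\tau$ is not the zero function. Being analytic, it is nonzero $\mu$-almost everywhere. Hence $|\hat f^{(j)}_{\tau,n}|\to\infty$ in $\mu$-measure, in probability.

**Part 2: The IQR-type SVM.** Since $u_\tau\neq0$ almost everywhere, the first-order condition for $J$ is
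$$\langle u_\tau,w\rangle_H=\int\big(\tau-1_{\{u_\tau>0\}\setminus B}\big)w\,d\mu\qquad(w\in H).$$
It follows that
$$|\mu(u_\tau>0)-\tau|\le\|w-1\|_{L_1(\mu)}+\mu(B)\big(1+2\|w\|_H\big).$$
Fix $w$ close to $1$ in $L_1(\mu)$ for each of the two kernels. If $\mu(B)$ is small enough, the right side is at most $(\tau_2-\tau_1)/4$.

With kernel $k_j$ for level $\tau_j$, the set $\{u_{\tau_2}>0>u_{\tau_1}\}$ then has $\mu$-measure at least $(\tau_2-\tau_1)/2$. On this set $\hat q_n$ tends to $+\infty$ in measure, in probability.

**Part 3: The MAD-type SVM.** Choose a closed ball $S$ with $\mu(S)\ge3/4$, and let $b=\min_{S\times S}k_2\in(0,1]$. Fix $M>0$, and let $\pi_n$ be the fraction of indices with $\tilde g_n(X_i)>M+1$.

By Part 1, all but a fraction $o_P(1)$ of the absolute residuals exceed any fixed bound. Apply (4) to the second stage. There $|h_i|\le1/2$, and $h_i\ge1/4$ for all but a fraction $\pi_n+o_P(1)$ of the indices. Therefore, uniformly on $S$,
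$$2\lambda_{2,n}\tilde g_n\ge\tfrac b4\big(\tfrac34-\pi_n\big)-\tfrac12\pi_n-o_P(1).$$
If $\pi_n\le b/8$, the right side is at least $3b/32-o_P(1)$. Then $\tilde g_n>M+1$ on $S$, which forces $\pi_n\ge3/4-o_P(1)$. Hence $\pi_n>b/8$ with probability tending to one.

Apply (16) with $\vartheta(x,t)=\min\{1,(t-M)^+\}$ and $K=1/\lambda_{2,n}$. It shows that $\mu(\hat g_n>M)\ge b/16$ with probability tending to one.

**Part 4: A single distribution.** Put $c=\min\{(\tau_2-\tau_1)/4,\ b/16\}$, $m_0=0$ and $n_0=1$. Given $m_{l-1}$ and $n_{l-1}$, choose $B_l$ with $0<\mu(B_l)\le2^{-l}/n_{l-1}$, small enough for Part 2.

Parts 1–3 give $n_l>n_{l-1}$ and a bounded function $m_l$, equal to $m_{l-1}$ off $B_l$, with the following property. For $m=m_l$, the three inequalities of the theorem hold at sample size $n_l$ with probability at least $1-1/l$.

By the Borel–Cantelli lemma, $m_l(x)$ is eventually constant for $\mu$-almost every $x$. Let $m$ be this finite limit. The samples of size $n_l$ generated by $m$ and by $m_l$ coincide except with probability at most
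$$n_l\sum_{i>l}\mu(B_i)\le2^{-l}.$$
So the three inequalities hold for $m$ with probability tending to one. ∎

## References

[1] L. D. Berkovitz and H. Pollard. A non-classical variational problem arising from an optimal filter problem. *Arch. Rational Mech. Anal.* 26, 1967.

[2] F. Bernis. Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$. *Comm. Partial Differential Equations* 9, 1984.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] A. Christmann, A. Van Messem and I. Steinwart. On consistency and robustness properties of support vector machines for heavy-tailed distributions. *Statistics and Its Interface* 2, 2009.

[5] L. Devroye. On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.* 9, 1981.

[6] A. Di Castro, T. Kuusi and G. Palatucci. Local behavior of fractional $p$-minimizers. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 33, 2016.

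[7] R. Hable and A. Christmann. Estimation of scale functions to model heteroscedasticity by support vector machines. arXiv:1111.1830, 2011.

[8] H. Köhler. On the connection between $L_p$- and risk consistency and its implications on regularized kernel methods. *J. Mach. Learn. Res.* 25, 2024.

[9] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[10] B. Leroux, C. Dombry and A. Sabourin. Out-of-distribution generalization of quantile regression with heavy tailed inputs: an SVM approach. arXiv:2606.00265, 2026.

[11] B. W. Silverman. Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12, 1984.

[12] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[13] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.
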